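\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{mdresult}{Main Result}
\newenvironment{mainresult}{\begin{mdframed}[backgroundcolor=lightgray!40,hidealllines=true]\begin{mdresult}}{\end{mdresult}\end{mdframed}}

\newcommand{\MTSVC}{\textsc{MTSVC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\free}{\mathrm{OPT}_{\mathrm{free}}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tY}{\widetilde Y}

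\title{Metrical Task Systems and $k$-Server\\ with Vector Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study metrical task systems with vector costs (\MTSVC). An online algorithm moves between $n$ states to serve a sequence of tasks. Every move and every service has a cost in $\reals^d_{\ge0}$, and the objective is a norm of the total. With one state this is online generalized load balancing, and with one dimension it is the classical metrical task system problem. Without states, vector costs can be handled by pricing the dimensions and calling a scalar algorithm, as Kesselheim and Singla did for online learning. With states, the cheapest trajectory can be far from optimal under every choice of prices.

We give a randomized algorithm whose competitive ratio is polylogarithmic in $n$ and $d$ for every symmetric norm. It has no additive term and does not depend on the number of tasks or the size of the costs. The algorithm is a recursion in which each level treats simulated executions of the level below as experts.

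If an additive constant is allowed, we show that vector costs multiply the competitive ratio of any finite task system with bounded costs by $O(\min\{p,\log d\})$ for the $\ell_p$ norm, and that this is tight. In particular, $k$-server with vector edge costs has deterministic ratio $\Theta(k\min\{p,\log d\})$. Using a recent scalar bound, its randomized ratio is $\Theta(\log^2k\cdot\min\{p,\log d\})$.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Many online decisions consume several resources at once, and what matters is how well the consumption is balanced. For online load balancing, the price of balancing $d$ resources in the $\ell_p$ norm is a competitive ratio of $\Theta(\min\{p,\log d\})$~\cite{ANR95,AAFPW97,AAGKKV95}. Kesselheim and Singla~\cite{KS20} found the same ratio in online learning with vector costs. Their proof is a reduction: put a price on each resource and pass the resulting scalar problem to any no-regret algorithm. Neither of these problems has a \emph{state}, since today's choice does not affect what tomorrow's choices cost. We ask whether going from one dimension to $d$ dimensions remains cheap when decisions persist.

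The standard model of online decisions with a state is the metrical task system (MTS) of Borodin, Linial, and Saks~\cite{BLS92}. In \emph{MTS with vector costs} (\MTSVC) we are given a finite connected undirected multigraph on $n$ \emph{states} and a start state $v_0$. Each edge has a cost in $\reals^d_{\ge0}$. In step $t=1,\dots,T$ a \emph{task} arrives. It lists for each state a finite set of \emph{options}, which are vectors in $\reals^d_{\ge0}$. Some of these sets may be empty, but not all. The algorithm sees the task, walks to a state of its choice, and picks one of the options there. Its \emph{load} $\Lambda$ is the sum of the costs of all edge traversals and all chosen options, and its goal is to minimize a given norm $\|\Lambda\|$.

The task sequence is fixed in advance, and $\OPT$ is the least norm of the load of an offline solution. An algorithm is \emph{$\alpha$-competitive} if $\E\|\Lambda\|\le\alpha\cdot\OPT+\beta$ for a constant $\beta$ that does not depend on the sequence. It is \emph{strictly} $\alpha$-competitive if $\beta=0$.\footnote{Vectors are compared coordinate-wise, $\one$ is the all-ones vector, and $e_j$ is the $j$-th unit vector. A norm is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates; such norms are monotone on $\reals^d_{\ge0}$. We assume $n,d\ge2$, padding the instance if necessary.}

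We study two questions. The first is whether a polylogarithmic strict ratio is possible for all task systems. The second is whether a scalar algorithm for a particular problem, such as $k$-server, can be turned into one for vector costs.

\subsection{Metrical Task Systems}

With one state, \MTSVC{} is online generalized load balancing. With one dimension it is classical MTS, whose randomized ratio is $\Theta(\log^2n)$ in the worst case~\cite{BCLL21,CL22,BCR23}. In general it models, for example, $d$ machines that can be run in $n$ configurations. The configuration determines how jobs can be processed, and changing it takes set-up time on some of the machines. It also models an agent who serves requests in a network and must not wear out any one edge.

Bounds in load balancing are usually strict, and strictness is essential to the question here. An additive constant makes any bounded number of reconfigurations free, although a single one may cost as much as the whole optimum. Our first result, proved in Theorems~\ref{thm:inf} and~\ref{thm:sym}, needs no such constant.

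\begin{mainresult}\label{main:strict}
For every symmetric norm, \MTSVC{} has a randomized algorithm whose strict competitive ratio is polylogarithmic in $n$ and $d$. For the $\ell_\infty$ norm the ratio is
\[ O\big(\log^2n\cdot\log^2d+\log n\cdot\log^4d\big), \]
and other symmetric norms lose a further factor $O(\log d)$. If $d\le(\log n)^{O(1)}$, the optimal strict ratio for $\ell_\infty$ is $\Theta(\log^2n\cdot\log d)$.
\end{mainresult}

We know of no earlier polylogarithmic bound for general task systems with many states and many dimensions. The result does not follow from good scalar ratios alone. In \S\ref{sec:lower} we give a task system, with exponentially many states, that has a strictly $6$-competitive algorithm under every choice of prices, but whose strict ratio for $\ell_\infty$ is $\Omega(\sqrt d)$.

For larger $d$ a gap remains. When $d=n$, the strict ratio for $\ell_\infty$ lies between $\Omega(\log^3n)$ and $O(\log^5n)$. Our results concern competitive ratios only, and we make no claim about running time.

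\subsection{The $k$-Server Problem and a General Reduction}

Many online problems are task systems with a huge number of states but a restricted set of tasks. In the \emph{$k$-server problem with vector costs}, $k$ servers move in a finite connected graph whose edges have costs in $\reals^d_{\ge0}$. Each request is a vertex to which some server must move. The states are the placements of the servers, so a bound in terms of the number of states is weak. We would rather inherit the scalar ratio. For $w\in\reals^d_{>0}$, the \emph{scalarization} by $w$ replaces each cost $c$ by $\ip wc$. Our second result is proved in Theorem~\ref{thm:lift} and Proposition~\ref{prop:product}.

\begin{mainresult}\label{main:lift}
Consider any task system with any set of allowed tasks whose options are bounded. If every scalarization has an $\alpha$-competitive algorithm, then the $\ell_p$ problem has an $O(\alpha\cdot\min\{p,\log d\})$-competitive algorithm. This loss is necessary for $k$-server, both with and without randomization.
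\end{mainresult}

The scalar ratio of deterministic $k$-server is $\Theta(k)$~\cite{MMS90,KP95}, so with vector costs it is $\Theta(k\min\{p,\log d\})$ in the worst case over graphs. For randomized algorithms, the scalar lower bound is $\Omega(\log^2k)$~\cite{BCR23}, and a recent preprint~\cite{OAI26} proves $O(\log^2k)$ on every metric. Together they give $\Theta(\log^2k\cdot\min\{p,\log d\})$. Without that preprint, the upper bound from~\cite{BCLLM18} is larger by the logarithm of the number of vertices. For MTS with bounded options and $d\le n^{O(1)}$ we get $\Theta(\log^2n\cdot\min\{p,\log d\})$.

\subsection{Further Related Work}

The approach of~\cite{KS20} was extended to other norms in~\cite{KMS23,KMS24}. For one state, $O(\log d)$ is now known for every symmetric norm~\cite{CIS26}. The minimax framework of~\cite{KMPS26} covers load balancing with norms and, separately, scalar MTS on stars. The closest work that combines states with a vector objective is on paging with a convex function of the fault counts~\cite{MS15,CHKV23}. The algorithms of~\cite{CHKV23} solve and round a convex program specific to paging.

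Several of our ingredients are borrowed. Exponential prices come from~\cite{AAFPW97} and $p$-th power potentials from~\cite{AAGKKV95}. Combining MTS algorithms recursively, with a loss close to $1$ per level, is the idea of~\cite{BBBT97,BB00}. There the recursion follows a tree embedding of a fixed metric, whereas ours cuts up time. Guessing intermediate vertices of an unknown path is familiar from offline algorithms~\cite{CP05}; see~\cite{LXZ24} for offline paths with vector costs. We follow experts by the shrinking dartboard rule~\cite{GVW10}. The description of a vector by its rounded top-$i$ sums is from~\cite{CS19}, and restarting a randomized algorithm to control its tail appears in~\cite{KKKM14}. What is new is a way to run such a recursion while prices react to the algorithm's own random choices.

\section{Our Approach via Recursive Surrogate Problems}\label{sec:approach}

Consider the $\ell_\infty$ norm. The natural plan, following~\cite{KS20}, gives dimension $j$ the price $\exp(\lambda\Lambda_j)$ and lets a scalar algorithm minimize the priced cost.

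\paragraph{Why Prices Are Not Enough.}
Take a star with center $v_0$ and leaves $0,1,\dots,d$, in which every edge costs $\one$. There are $d$ identical tasks. Each can be served at leaf $j\ge1$ for $e_j$, or at leaf $0$ for $\frac2d\one$. Going to leaf $0$ gives norm $3$. Under every positive price vector, it is cheaper to go to the leaf $j\ge1$ of lowest price. Yet a solution that avoids leaf $0$ and visits $m$ leaves has norm at least $\max\{m,d/m\}\ge\sqrt d$.

There is a second obstacle. Prices depend on our past moves, so the scalar algorithm faces an adaptive adversary. This is harmless for regret bounds, but the polylogarithmic bounds for MTS need an oblivious adversary. Restarting whenever a price doubles would restore obliviousness, at the expense of $d$ or more restarts.

\paragraph{The Recursion.}
We use the scalar algorithm only on stretches of input so short that prices hardly change. A longer stretch is cut into a few shorter ones. At the start of each, we do not know where the optimal solution is. So we simulate the algorithm of the level below from every plausible state and with every outcome of its coins, and we treat these simulations as experts. Each simulation raises its own prices as if its load were real. It is dropped once no solution from its start state has small load, which eliminates the bad leaves above.

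Two observations keep the loss per level close to $1$. First, if a solution has load $z\le\one$ and prices rise by a vector $F$, then its price rises by at most $\|F\|_1$. Second, it suffices to report our own price increases to the experts when we switch experts. The experts' input then reveals nothing about which of them we currently follow.

\paragraph{The Scalar Algorithm.}
We use the following theorem as a black box.\footnote{It is usually stated for a metric with one finite service cost per state. To reduce to that case, let the cost at $v$ be the minimum of $x+2\,\mathrm{dist}(v,u)$ over states $u$ and options $x$ at $u$, and merge states at distance $0$. This does not increase the optimum. By the triangle inequality, serving each task at the minimizer does not increase the algorithm's cost.}

\begin{fact}[\cite{BCLL21,CL22}]\label{fact:scalar}
For $d=1$, every task system with at most $n$ states has an $\alpha_n$-competitive randomized algorithm, where $1\le\alpha_n=O(\log^2n)$.
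\end{fact}

A standard argument controls the additive constant. Let $\free(\sigma)$ be the optimal cost of a sequence $\sigma$ when the start state may be chosen freely.

\begin{lemma}\label{lem:restart}
Suppose a scalar task system of diameter $\delta$ has an $\alpha$-competitive algorithm, $\alpha\ge1$, for sequences from some set of allowed tasks. Then from every start state there is an algorithm with expected cost at most $\alpha\cdot\free(\sigma)+3\alpha\delta$ on every such sequence $\sigma$. In each step it moves along a simple shortest path. It is deterministic if the given algorithm is.
\end{lemma}
\begin{proof}
If $\delta=0$, always take a cheapest option. Otherwise let $f(\pi)$ be the expected cost of the given algorithm on $\pi$ minus $\alpha\cdot\OPT(\pi)$. Since $f$ is bounded above, some $\pi$ has $f(\pi)\ge\sup f-\delta$. Simulate the algorithm on $\pi$, move to its state, and let it continue on $\sigma$. The expected cost is at most
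\[ \delta+f(\pi\sigma)-f(\pi)+\alpha\big(\OPT(\pi\sigma)-\OPT(\pi)\big)\le2\delta+\alpha\big(\delta+\free(\sigma)\big). \]
Replacing the walk of each step by a simple shortest path can only help.
\end{proof}

\section{Metrical Task Systems}\label{sec:mts}

In this section we prove the upper bounds in Main Result~\ref{main:strict}.

\subsection{The $\ell_\infty$ Norm}

The recursion has a branching factor $K$ and a depth $D$.

\begin{theorem}\label{thm:inf}
Let $K$ be an integer with $2\le K\le3d$, and let $D=\lceil\log_K(3d)\rceil$. For the $\ell_\infty$ norm, \MTSVC{} has a randomized algorithm with strict ratio $O\big(D\log d\cdot(\log^2n+KD^2\log n)\big)$.
\end{theorem}

Taking $K=2$ gives the first bound in Main Result~\ref{main:strict}. If $d\le(\log n)^{O(1)}$, then $K=\min\{3d,\lceil\log_2(2n)\rceil\}$ gives $D=O(1)$ and ratio $O(\log^2n\cdot\log d)$, which matches Proposition~\ref{prop:product}.

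We first assume that the optimum is at most $1$. Call an online algorithm a \emph{trial} if it may give up for good instead of serving a task. The theorem follows from the next proposition by doubling, as shown in \S\ref{sec:guess}.

\begin{proposition}\label{prop:trial}
There is a trial whose load is always at most $\rho\one$, where $\rho=O\big(D\log d\cdot(\alpha_n+KD^2\log n)\big)$. If steps $1,\dots,t$ have a solution of load at most $\one$, the trial serves all of them with probability at least $1/2$.
\end{proposition}

\paragraph{Parameters.}
Set
\[ \eps:=\frac1{2(D+2)},\qquad A:=\Big(1+\frac1\eps\Big)\ln(2n),\qquad \lambda:=\frac{\eps}{640(\alpha_n+KAD)}. \]
Level $h\in\{0,\dots,D\}$ has a budget $r_h$ and a loss bound $g_h$, given by
\[ r_h:=\Big(\frac K{1+2\eps}\Big)^h,\qquad g_0:=42\lambda\alpha_n,\qquad g_h:=K(1+\eps)^2g_{h-1}+40\lambda KA\,r_h. \]
Note that $\eps\le1/6$ and $A\ge\max\{4,1/(2\eps)\}$. We will use
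\begin{equation}\label{eq:params}
r_{h-1}\le\tfrac23r_h,\qquad d\le r_D\le9d^2,\qquad \lambda\le\eps^2/2,\qquad g_h\le\eps r_h/2.
\end{equation}
The first and third are immediate. The second holds because $3d\le K^D\le9d^2$ and $(1+2\eps)^D\le e$. For the last, $g_h/r_h\le e^{4\eps}g_{h-1}/r_{h-1}+40\lambda KA$ and $4\eps D\le2$, so $g_h/r_h\le42e^2\lambda(\alpha_n+KAD)\le\eps/2$.

\paragraph{Runs.}
A \emph{level-$h$ run} is a randomized online algorithm. Its \emph{input} consists of a start state $a$, a first step $s$, the tasks from step $s$ on, and prices $\one\le Y^{(s)}\le Y^{(s+1)}\le\cdots$. The vector $Y^{(t)}$ is revealed together with task $t$. On top of these prices the run keeps its own \emph{surcharge}, starting from $H^{(s-1)}=0$. If it incurs load $u$ in step $t$, the new surcharge is defined by
\begin{equation}\label{eq:surcharge}
Y^{(t)}_j+H^{(t)}_j=\big(Y^{(t)}_j+H^{(t-1)}_j\big)\exp(\lambda u_j)\qquad\text{for all }j.
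\end{equation}
Its \emph{loss} up to step $t$ is $L^{(t)}:=\|H^{(t)}\|_1$.

Step $t\ge s$ is \emph{$h$-easy} for this input if steps $s,\dots,t$ have a solution starting in $a$ whose load $z$ satisfies
\begin{equation}\label{eq:easy}
z\le\one\qquad\text{and}\qquad \ip{Y^{(t)}}{z}+\|Y^{(t)}-Y^{(s)}\|_1\le r_h.
\end{equation}
We call such a solution a \emph{witness}. The easy steps form an initial interval and depend only on the input.

The run serves step $t$ if and only if $t$ is $h$-easy and $L^{(t-1)}\le\eps r_h$. Otherwise it stops, and its loss stays constant. It is \emph{alive} at $t$ if $t$ is $h$-easy and $L^{(t)}\le\eps r_h$. In particular, a run alive at $t$ has served steps $s,\dots,t$.

A \emph{route} for step $t$ is a walk from $a$ to some state, followed by an option of task $t$ at that state. Its load includes the option. Routes let another algorithm catch up with a run without repeating its history.

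\begin{lemma}\label{lem:runs}
For each $h\le D$ there is a level-$h$ run with the following properties on every input.
\begin{enumerate}
\item[(a)] For every step $t$ that it serves, it has a route ending with the state and option that it uses. The load $R^{(t)}$ of this route satisfies $R^{(t)}\le(h+2)\one$ and $\ip{Y^{(t)}}{R^{(t)}}\le6r_h$.
\item[(b)] Its expected total loss is at most $g_h$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:trial}]
Use the level-$D$ run with $a=v_0$, $s=1$, and $Y^{(t)}=\one$ for all $t$. Compute each step before carrying it out, and give up if the run would not be alive. While it is alive, Eq.~\eqref{eq:surcharge} gives $\sum_j\exp(\lambda\Lambda_j)=d+L^{(t)}\le d+\eps r_D\le3d^2$. So we may take $\rho=\ln(3d^2)/\lambda$. A solution of load at most $\one$ is a witness, since $r_D\ge d$. By Lemma~\ref{lem:runs}(b), Eq.~\eqref{eq:params}, and Markov's inequality, the run is then alive at $t$ with probability at least $1/2$.
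\end{proof}

\subsection{Constructing the Runs}

We prove Lemma~\ref{lem:runs} by induction on $h$. Fix an input.

\paragraph{Level $0$.}
Scalarize by $Y^{(s)}$. Keep only the states within distance $1$ of $a$ and the options of cost at most $1$. The remaining system is connected and has diameter at most $2$. Since $r_0=1$, it contains every witness, and a witness costs at most $1$. The run follows the algorithm that Fact~\ref{fact:scalar} and Lemma~\ref{lem:restart} give for this system. Over the easy steps, its expected scalar cost is at most $7\alpha_n$.

In a served step, $Y^{(t)}\le Y^{(s)}+\one\le2Y^{(s)}$. As the route, take a shortest path from $a$ and the chosen option. Then $\ip{Y^{(s)}}{R^{(t)}}\le2$, so $R^{(t)}\le2\cdot\one$ and $\ip{Y^{(t)}}{R^{(t)}}\le4$. This gives (a).

The load $u$ of a step has scalar cost at most $3$, so $\lambda u\le3\lambda\one\le\one$. Also $Y^{(t)}+H^{(t-1)}\le3Y^{(s)}$. Since $e^x-1\le2x$ on $[0,1]$, the loss of the step is at most $6\lambda\ip{Y^{(s)}}{u}$. The expected total is at most $42\lambda\alpha_n=g_0$, which gives (b).

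\paragraph{Level $h\ge1$.}
Call a state $b$ a \emph{candidate} if some walk from $a$ to $b$ has load $z\le\one$ with $\ip{Y^{(s)}}{z}\le r_h$. Fix one such walk $Q_b$ for each candidate. The state $a$ is a candidate.

To \emph{jump} to a route in step $t$ means to walk back to $a$ along the route of step $t-1$ (if $t>s$) and then to serve step $t$ by the new route. The run passes the following prices to the level below:
\[ \tY^{(t)}:=Y^{(t)}+F^{(t)},\qquad\text{where $F^{(t)}:=H^{(\tau-1)}$ for the last step $\tau<t$ with a jump,} \]
and $F^{(t)}:=0$ if there is no such step. These prices are nondecreasing, $\tY^{(t)}$ is known before the run acts in step $t$, and $F^{(t)}\le H^{(t-1)}$.

The run works in \emph{stages}, the first of which starts in step $s$. Consider a stage starting in step $s'$. A \emph{copy} $\xi$ consists of a candidate $b$ and an outcome of the coins of the level-$(h-1)$ run with start state $b$, first step $s'$, and prices $\tY$. Let $\mu$ be the distribution of copies with uniform $b$ and fresh coins.\footnote{On a fixed finite input, every run can be implemented by finitely many random choices, each among finitely many alternatives. So no issues of measurability arise.} Write $H_\xi$ and $L_\xi$ for the surcharge and loss of $\xi$. Define
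\[ \eta:=\frac{\ln(2n)}{\eps g_{h-1}},\qquad
\omega^{(t)}(\xi):=\begin{cases}\exp\big(-\eta L^{(t)}_\xi\big)&\text{if $\xi$ is alive at $t$,}\\0&\text{otherwise,}\end{cases}\qquad
W^{(t)}:=\E_{\xi\sim\mu}\big[\omega^{(t)}(\xi)\big]. \]
In $W^{(t)}$ the realized prices $\tY^{(s')},\dots,\tY^{(t)}$ are held fixed. The weights are at most $1$ and nonincreasing in $t$.

The run serves step $t$ by the first of these rules that applies.
\begin{enumerate}
\item If $W^{(t)}<e^{-A}$, take a witness for the $h$-easiness of $t$. Jump to the route formed by its walk and its last option. The stage ends, and a new one starts in step $t+1$.
\item If $t=s'$, \emph{draw} a copy $\xi$ from $\mu$ reweighted by $\omega^{(t)}/W^{(t)}$. Jump to the route formed by $Q_b$ followed by the route of $\xi$.
\item Otherwise, keep the current copy $\xi$ with probability $\omega^{(t)}(\xi)/\omega^{(t-1)}(\xi)$ and \emph{imitate} its walk and option in step $t$. The route is again $Q_b$ followed by the route of $\xi$. With the remaining probability, \emph{discard} $\xi$, and draw and jump as in Rule~2.
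\end{enumerate}

Property (a) is clear for Rule~1. Under the other rules the copy is alive, so the route has load at most $\one+(h+1)\one$. At prices $Y^{(t)}$, the walk $Q_b$ costs at most $r_h+\|Y^{(t)}-Y^{(s)}\|_1\le2r_h$. Since $Y^{(t)}\le\tY^{(t)}$, the route of the copy costs at most $6r_{h-1}\le4r_h$. This proves (a).

For (b), we bound in turn the number of stages, the loss from jumps, and the loss from imitation.

\begin{claim}\label{claim:stages}
Rule~1 is applied at most $K-1$ times, so there are at most $K$ stages.
\end{claim}
\begin{proof}
Suppose first that $t$ is $(h-1)$-easy for some candidate $b$, first step $s'$, and the realized prices $\tY$. The induction hypothesis holds for every input, and hence for this one. By Markov's inequality and Eq.~\eqref{eq:params}, a fresh run from $b$ is alive at $t$ with probability at least $1/2$. Being alive means having loss at most a fixed threshold, so its expected loss conditioned on being alive is still at most $g_{h-1}$. By Jensen's inequality,
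\[ W^{(t)}\ge\frac1n\cdot\frac12\cdot\exp(-\eta g_{h-1})=e^{-A}. \]
So when Rule~1 is applied, the current step is not $(h-1)$-easy for any candidate.

Now suppose Rule~1 is first applied in steps $t_1<\dots<t_K$, and put $t_0=s-1$. Take a witness for $t_K$ with load $z$, and let $z_i\le\one$ be its load in steps $t_{i-1}+1,\dots,t_i$. Every state that the witness visits is a candidate. Therefore, for each $i$,
\[ \ip{\tY^{(t_i)}}{z_i}+\big\|\tY^{(t_i)}-\tY^{(t_{i-1}+1)}\big\|_1>r_{h-1}. \]
Sum over $i$, and use that $\tY$ is nondecreasing, $\tY^{(s)}=Y^{(s)}$, and $z\le\one$. This gives
\[ Kr_{h-1}<\ip{\tY^{(t_K)}}{z}+\big\|\tY^{(t_K)}-Y^{(s)}\big\|_1\le r_h+2\|F^{(t_K)}\|_1. \]
Step $t_K$ is served, so $\|F^{(t_K)}\|_1\le L^{(t_K-1)}\le\eps r_h$. The right-hand side is thus at most $(1+2\eps)r_h=Kr_{h-1}$, a contradiction.
\end{proof}

\begin{claim}\label{claim:jumps}
In a jump, every factor $\exp(\lambda u_j)$ in Eq.~\eqref{eq:surcharge} is at most $1+\eps$. If the run makes $J$ jumps, their total loss is at most $\lambda r_h(26J+1/\eps)$.
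\end{claim}
\begin{proof}
Put $R^{(s-1)}=0$ and $Y^{(s-1)}=Y^{(s)}$. By (a), a jump in step $t$ has load $u\le R^{(t-1)}+R^{(t)}\le\one/\eps$. Hence $\lambda u_j\le\eps/2$, which gives the first statement. The loss of the jump is at most
\[ 2\lambda\ip{Y^{(t)}+H^{(t-1)}}{u}\le2\lambda\Big(12r_h+\frac1{2\eps}\big\|Y^{(t)}-Y^{(t-1)}\big\|_1+\frac{L^{(t-1)}}\eps\Big). \]
Here $L^{(t-1)}/\eps\le r_h$. By Eq.~\eqref{eq:easy}, the terms $\|Y^{(t)}-Y^{(t-1)}\|_1$ sum to at most $r_h$ over the served steps.
\end{proof}

\begin{claim}\label{claim:imitate}
When the run imitates a copy, its loss in that step is at most $1+\eps$ times the loss of the copy in that step.
\end{claim}
\begin{proof}
Let $\xi$ be drawn in step $\tau$. We show by induction on $t\ge\tau$ that, as long as $\xi$ is kept,
\[ Y^{(t)}+H^{(t)}\le(1+\eps)\big(Y^{(t)}+H^{(\tau-1)}+H^{(t)}_\xi\big). \]
For $t=\tau$ this follows from Claim~\ref{claim:jumps}. Suppose it holds for $t-1$ and $\xi$ is kept in step $t$. Since $Y^{(t)}\ge Y^{(t-1)}$ and $\tY^{(t)}=Y^{(t)}+H^{(\tau-1)}$, we get
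\[ Y^{(t)}+H^{(t-1)}\le(1+\eps)\big(\tY^{(t)}+H^{(t-1)}_\xi\big). \]
The run and the copy incur the same load $u$. Multiplying coordinate $j$ by $\exp(\lambda u_j)$ completes the induction. Multiplying it by $\exp(\lambda u_j)-1$ and summing over $j$ gives the claim.
\end{proof}

The next claim is the shrinking dartboard analysis~\cite{GVW10}. It applies here because $F$ is determined before the current copy is drawn and stays fixed while that copy is kept.

\begin{claim}\label{claim:dart}
In each stage, the expected number of discards is at most $A$. The expected total loss of the copies in the steps where they are imitated is at most $A/\eta=(1+\eps)g_{h-1}$.
\end{claim}
\begin{proof}
Consider a draw in step $\tau$, and condition on everything that happened before it. This fixes $H^{(\tau-1)}$. So it fixes the prices $Y^{(t)}+H^{(\tau-1)}$ that are passed down after $\tau$, up to and including the step of the next jump. Compute $\omega^{(t)}$ and $W^{(t)}$ for all $t>\tau$ as if these prices were used from then on. They do not depend on which copy is drawn. Let $\bar\tau\ge\tau$ be the last $h$-easy step with $W^{(\bar\tau)}\ge e^{-A}$.

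Perform the coin flips of Rule~3 in steps $\tau+1,\dots,\bar\tau$ until the first discard, even if the run has stopped in the meantime. This can only increase the two quantities in the claim. Let $\tau'$ be the step of the discard, or $\bar\tau$ if there is none.

The probabilities of keeping a copy telescope. So the event that $\xi$ is drawn and kept through step $t$ has density $\omega^{(t)}(\xi)/W^{(\tau)}$ with respect to $\mu$. In particular, $\Pr[\tau'\ge t]=W^{(t-1)}/W^{(\tau)}$ for $\tau<t\le\bar\tau$. Using $1-x\le\ln(1/x)$,
\begin{equation}\label{eq:discard}
\Pr[\text{discard}]=\sum_{t=\tau+1}^{\bar\tau}\frac{W^{(t-1)}-W^{(t)}}{W^{(\tau)}}
\le\sum_{t=\tau+1}^{\bar\tau}\Pr[\tau'\ge t]\ln\frac{W^{(t-1)}}{W^{(t)}}
=\E\Big[\ln\frac{W^{(\tau)}}{W^{(\tau')}}\Big].
\end{equation}
Next, $e^x\ge1+x$ gives $\eta\big(L_\xi^{(t)}-L_\xi^{(t-1)}\big)\omega^{(t)}(\xi)\le\omega^{(t-1)}(\xi)-\omega^{(t)}(\xi)$. Hence the expected loss of the drawn copy in the steps where it is kept is at most $\Pr[\text{discard}]/\eta$.

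Finally, sum Eq.~\eqref{eq:discard} over the draws of the stage. If there is a next draw in the stage, it happens in step $\tau'$ with total weight $W^{(\tau')}$. So on every outcome the logarithms telescope. The first weight is at most $1$ and the last is at least $e^{-A}$, so their sum is at most $A$.
\end{proof}

We can now prove (b). Apart from its discards, a stage has at most two jumps. So $\E[J]\le K(A+2)\le\frac32KA$. By the four claims, the expected loss is at most
\[ K(1+\eps)^2g_{h-1}+\lambda r_h(39KA+1/\eps)\le g_h, \]
where we used $1/\eps\le2A\le KA$. This completes the proof of Lemma~\ref{lem:runs}.\qed

\subsection{Symmetric Norms}

Proposition~\ref{prop:trial} does not depend on the number of parallel edges or options. This lets us encode other norms in $\ell_\infty$.

\begin{theorem}\label{thm:sym}
For every symmetric norm, \MTSVC{} has a randomized algorithm with strict ratio $O(\log^2n\cdot\log^3d+\log n\cdot\log^5d)$.
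\end{theorem}

Let $\Top_i(z)$ be the sum of the $i$ largest coordinates of $z\ge0$. By Ky Fan's dominance theorem~\cite[Chapter IV]{Bha97}, if $x,z\ge0$ and $\Top_i(x)\le\Top_i(z)$ for all $i$, then $\|x\|\le\|z\|$ for every symmetric norm.

Let $I$ be the set of powers of $2$ in $\{1,\dots,d\}$. The \emph{profile} of $z\ne0$ is $(b_i)_{i\in I}$, where $b_i$ is $\Top_i(z)$ rounded up to an integer power of $2$. A profile $b$ is \emph{consistent at $t$} if steps $1,\dots,t$ have a solution whose load $x$ satisfies $\Top_i(x)\le b_i$ for all $i\in I$. We handle a known profile here. The proof of Theorem~\ref{thm:sym} is completed in \S\ref{sec:guess}, where the profile is guessed online.

\begin{proposition}\label{prop:profile}
Let $b$ be the profile of a vector $z$. There is a trial whose load always has norm at most $8\rho'\|z\|$, where $\rho'=O(\log^2n\cdot\log^2d+\log n\cdot\log^4d)$. If $b$ is consistent at $t$, the trial serves steps $1,\dots,t$ with probability at least $1/2$.
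\end{proposition}
\begin{proof}
We build an instance on the same states with coordinates $(i,j)$ for $i\in I$ and $j\in\{0,\dots,d\}$. Replace each edge or option of cost $c$ by one version for every tuple $(S_i)_{i\in I}$ of subsets of $\{1,\dots,d\}$. This version puts $\sum_{j\in S_i}c_j/b_i$ on coordinate $(i,0)$. For $j\ge1$, it puts $i\,c_j/b_i$ on coordinate $(i,j)$ if $j\notin S_i$, and $0$ otherwise. Apply Proposition~\ref{prop:trial} with $K=2$ to this instance, which has $O(d\log d)$ coordinates, and call its bound $\rho'$.

Suppose a solution with load $x$ shows that $b$ is consistent. Let it always use the version in which $S_i$ holds the $i$ largest coordinates of $x$. Every other coordinate of $x$ is at most $b_i/i$, so its new load is at most $\one$. This gives the success probability.

For each $i\in I$, the versions chosen by the trial split its true load $\Lambda$ into two parts. One has $\ell_1$ norm at most $\rho'b_i$, and the other has $\ell_\infty$ norm at most $\rho'b_i/i$. So $\Top_i(\Lambda)\le2\rho'b_i\le4\rho'\Top_i(z)$. For any $m\le d$, choose $i\in I$ with $i\le m<2i$. Then $\Top_m(\Lambda)\le2\Top_i(\Lambda)\le8\rho'\Top_m(z)$, and dominance finishes the proof.
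\end{proof}

\paragraph{Learning with Vector Switching Costs.}
Our bounds also apply when costs are revealed after acting, as in~\cite{KS20}. Let the states be actions. In step $t$ a learner walks to an action $i$, then sees a matrix $C^{(t)}\in[0,1]^{d\times n}$ and pays $C^{(t)}e_i$. The matrices are fixed in advance.

\begin{corollary}
Let $\gamma$ be the ratio in Theorem~\ref{thm:sym}. There is a learner with $\E\|\Lambda\|\le\gamma\,(\|z\|+S\|\one\|)$ for every trajectory from $v_0$ that has load $z$ and traverses $S$ edges.
\end{corollary}
\begin{proof}
Add $\one$ to the cost of every edge, and follow the algorithm of Theorem~\ref{thm:sym} with a delay of one step. The learner's action differs from the algorithm's only in steps where the algorithm moves. In such a step the added $\one$ pays for the learner's action.
\end{proof}

\section{The $k$-Server Problem and Other Restricted Task Systems}\label{sec:lift}

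With an additive constant, the recursion is not needed. We can restart the scalar algorithm so rarely that the optimum pays for the restarts, and still so often that prices are nearly constant in between.

\begin{theorem}\label{thm:lift}
Fix a task system and a set of allowed tasks. Let $\Delta>0$ bound the $\ell_1$ norm of the load of any simple path plus any allowed option. Suppose every scalarization has an $\alpha$-competitive algorithm, $\alpha\ge1$. Then for every $p\in[1,\infty]$ there is an algorithm with
\[ \E\|\Lambda\|_p\le O\big(\alpha\min\{p,\log d\}\big)\cdot\big(\OPT+d^3\Delta\big). \]
It is deterministic if the scalar algorithms are.
\end{theorem}

A scalarization of $k$-server with vector costs is ordinary $k$-server in a shortest-path metric, after contracting edges of cost $0$. So the theorem gives the upper bounds stated after Main Result~\ref{main:lift}.

\begin{proof}
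All $\ell_p$ norms with $p\ge\log_2d$ agree within a factor of $2$, so assume $p\le\log_2d$. Put $M:=d\Delta$ and $U:=20\alpha dM+\Delta$.

\paragraph{The Algorithm.}
Cut the input into \emph{phases}. A phase ends with the first step at which every solution for its tasks, from any start state, has $\ell_1$ load at least $M$. The phases depend only on the input. Each phase, including an unfinished last one, has a solution from some start state with $\ell_1$ load at most $M+\Delta\le2M$.

A phase is served by a sequence of \emph{attempts}. At the start of an attempt, with current load $\Lambda$, let
\[ x:=\Lambda+pU\one,\qquad w_j:=x_j^{p-1},\qquad \bar w:=\|w\|_1/d,\qquad \tilde w:=w+\bar w\one. \]
Run the algorithm of Lemma~\ref{lem:restart} for the scalarization by $\tilde w$, with fresh coins. The attempt ends when the phase ends or when its own $\ell_1$ load exceeds $20\alpha dM$. Its load $u$ therefore satisfies $u\le U\one$. It \emph{succeeds} if it serves the last step of the phase.

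\paragraph{One Attempt.}
Condition on the history before an attempt in phase $i$. We have $\bar w\one\le\tilde w\le2d\bar w\one$, so the scalar diameter is at most $2\bar wM$. If the scalar algorithm ran to the end of the phase, its expected cost would be at most $\alpha(\free+6\bar wM)$, where $\free$ refers to the remaining tasks of the phase. We bound $\free$ in two ways.

First, $\free\le4d\bar wM$. So the expected $\ell_1$ load would be at most $10\alpha dM$, and the attempt succeeds with probability at least $1/2$.

Second, let $z$ be the load of an optimal $\ell_p$ solution and $z_i$ its load in phase $i$. Then $\free\le\ip w{z_i}+\bar w\|z_i\|_1$, so
\[ \E\ip wu\le\alpha\ip w{\tilde z_i},\qquad\text{where}\quad\tilde z_i:=z_i+\frac{\|z_i\|_1+6M}d\,\one. \]
Since $u\le x/p$, we also have $\|x+u\|_p^p-\|x\|_p^p\le p(1+1/p)^{p-1}\ip wu\le ep\ip wu$.

\paragraph{Summing Up.}
Every finished phase has $\|z_i\|_1\ge M$. So $\tilde z:=\sum_i\tilde z_i$ is at most $z+\frac1d(7\|z\|_1+6M)\one$, which gives $\|\tilde z\|_p\le8\,\OPT+6M$.

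Let $x^0=pU\one$, let $x^T$ and $w^T$ be the vectors $x$ and $w$ at the final load, and put $N:=(\E\|x^T\|_p^p)^{1/p}$. Each attempt succeeds with conditional probability at least $1/2$, each phase has exactly one successful attempt, and always $w\le w^T$. Hence
\[ N^p-\|x^0\|_p^p\le ep\alpha\,\E\!\sum_{\text{attempts}}\!\ip w{\tilde z_i}
\le2ep\alpha\,\E\!\sum_{\substack{\text{successful}\\\text{attempts}}}\!\ip w{\tilde z_i}
\le2ep\alpha\,\E\ip{w^T}{\tilde z}. \]
By the inequalities of H\"older and Jensen, $\E\ip{w^T}{\tilde z}\le N^{p-1}\|\tilde z\|_p$. Dividing by $N^{p-1}\ge\|x^0\|_p^{p-1}$ yields
\[ \E\|\Lambda\|_p\le N\le pUd+2ep\alpha\,(8\,\OPT+6M).\qedhere \]
\end{proof}

\appendix

\section{Lower Bounds}\label{sec:lower}

\subsection{The Two Losses Multiply}

We place a hard scalar instance at each node of the halving construction for load balancing~\cite{ANR95,AAGKKV95,KS20}.

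\begin{proposition}\label{prop:product}
The following worst-case lower bounds hold for the $\ell_p$ norm, even with an additive constant. For $k$-server with vector costs and $k\ge2$, the ratio is $\Omega(k\min\{p,\log d\})$ for deterministic algorithms and $\Omega(\log^2k\cdot\min\{p,\log d\})$ for randomized ones. For \MTSVC{} the randomized ratio is $\Omega(\log^2n\cdot\min\{p,\log d,\log n\})$.
\end{proposition}
\begin{proof}
Let $X$ be a metric on $k+1$ points on which $k$-server has no $\alpha$-competitive algorithm. We can take $\alpha=k-1$ in the deterministic case~\cite{MMS90} and $\alpha=\Omega(\log^2k)$ in the randomized case~\cite{BCR23}. Let $\delta$ be the largest distance between two placements of the servers, and let $L\ge\delta$.

For every algorithm on $X$, even one with a random initial placement, some sequence with $\free\le2L$ has expected cost at least $\alpha L-\delta$. Suppose some algorithm violated this. Cut an arbitrary input into phases that end when $\free$ reaches $L$, so that each has $\free\le2L$. Restart the algorithm in every phase. This costs at most $\alpha L$ per phase, while the optimum pays at least $L$ per finished phase. The result would be $\alpha$-competitive, a contradiction.

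Let $q=\lfloor\min\{p,\log_2d\}\rfloor$, and identify $2^q$ coordinates with the leaves of a complete binary tree. For each internal node $\nu$ take a copy $X_\nu$ of $X$. Join two of its points at distance $x$ by two parallel edges, one for each child of $\nu$. The edge of a child costs $x$ in every coordinate below that child and $0$ elsewhere. Glue all the copies at one point, where the servers start.

There are $q$ rounds, beginning at the root. In the round at $\nu$, all requests lie in $X_\nu$. Collapsing the rest of the graph to the common point turns the algorithm into an algorithm on $X$. So we can choose requests with $\free\le2L$ that make it travel an expected distance of at least $\alpha L-\delta$ in $X_\nu$. At least half of this expectation is on the edges of one child, and we continue at that child. These choices depend only on the algorithm's distribution, so the sequence is oblivious. The final leaf has expected load at least $q(\alpha L-\delta)/2$.

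In each round, the offline solution uses only the edges of the other child. Starting and ending at the common point, it travels at most $2L+2\delta\le4L$. No coordinate is loaded in two rounds, so $\OPT\le2^{q/p}\cdot4L\le8L$. Letting $L\to\infty$ shows that the ratio is at least $q\alpha/16$.

For \MTSVC, recall that $k$-server on $k+1$ points is equivalent to moving the one uncovered point, with each task forbidding one position. Apply the same argument to a single walker in the glued graph. A task in the round at $\nu$ has the option $0$ at all but one point of $X_\nu$, and no option elsewhere. Taking $k+1=\lfloor\sqrt n\rfloor$ and $q=\lfloor\min\{p,\log_2d,\frac12\log_2n\}\rfloor$ uses at most $n$ states.
\end{proof}

\subsection{No Strict Black-Box Reduction}

\begin{proposition}
For $d=2m^2$, there is a task system with a finite set of allowed tasks in which every scalarization has a strictly $6$-competitive deterministic algorithm, but every randomized algorithm for $\ell_\infty$ has strict ratio at least $m/4$.
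\end{proposition}
\begin{proof}
The states are the sets $S$ of $d/2$ coordinates, and any two are joined by an edge of cost $\one$. Task $j$ has one option in each state. It is $\frac2d\one$ if $j\in S$, and $\frac2d\one+e_j$ otherwise.

For prices $w$, stay in the start state until the cost reaches $\|w\|_1$. Then move for good to the $d/2$ most expensive coordinates. If the threshold is never reached, this is optimal. Otherwise $\OPT\ge\|w\|_1$, and the cost up to and including the move is at most $4\|w\|_1$. Each later task costs at most $\frac4d\|w\|_1$, while every solution pays at least $\frac2d\|w\|_1$ for it. So the strict ratio is at most $6$.

For $\ell_\infty$, use $m$ rounds. In each, pick a uniformly random $j$ and issue task $j$ a total of $m$ times. Moving once to a set that contains all chosen coordinates shows $\OPT\le2$. Let $Z$ count the rounds at whose start $j$ is not in the algorithm's set, so $\E[Z]=m/2$. If the algorithm stays put in one of these rounds, some coordinate has load at least $m\ge Z$. Otherwise it moves at least $Z$ times. Either way $\|\Lambda\|_\infty\ge Z$, so some fixed sequence has $\E\|\Lambda\|_\infty\ge m/2$.
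\end{proof}

\section{Guessing the Optimum and Its Profile}\label{sec:guess}

We complete the proofs of Theorems~\ref{thm:inf} and~\ref{thm:sym}.

\paragraph{Repeating a Trial.}
Consider an interval of steps ending in $\bar t$, whose end is recognized when the next task arrives. Suppose a trial always has load of norm at most $C$ and serves steps $1,\dots,\bar t$ with probability at least $1/2$. We serve the interval as follows. Start in $v_0$, simulate the trial on all earlier tasks, and repeat its walk without paying for the old options. Then follow it. When it gives up or the interval ends, retrace the walk to $v_0$. If it gave up, possibly during the simulation, start an independent trial. Each trial costs at most $2C$, and the expected number of trials is at most $2$. So the load of the interval has expected norm at most $4C$.

\paragraph{The $\ell_\infty$ Norm.}
While the optimum of the tasks seen so far is $0$, we serve them for free by walking back along zero-cost edges and following a zero-cost solution. After that, let $B$ be the current optimum rounded up to an integer power of $2$. An \emph{epoch} is a maximal interval with the same $B$. In each epoch, repeat the trial of Proposition~\ref{prop:trial} with all costs divided by $B$. The values of $B$ sum to at most $4\,\OPT$, so $\E\|\Lambda\|_\infty\le16\rho\cdot\OPT$. This proves Theorem~\ref{thm:inf}.

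\paragraph{Symmetric Norms.}
Define epochs in the same way. For an epoch with value $B$, let $\mathcal F$ be the set of profiles of nonnegative vectors of norm exactly $B$. Such a vector satisfies $\Top_1(z)\|e_1\|\le B\le d\,\Top_1(z)\|e_1\|$, so $b_1$ takes at most $\log_2d+2$ values. Also $b_{2i}\in\{b_i,2b_i\}$. Hence $|\mathcal F|\le d(\log_2d+2)$.

Scaling the optimal load at the end of the epoch up to norm $B$ shows that some profile in $\mathcal F$ is consistent throughout the epoch. Put $\mathcal F$ in a uniformly random order, and in each step use the first consistent profile. The set of consistent profiles only shrinks and does not depend on the order. List the profiles by how long they stay consistent, longest first. The $m$-th one is used only if it precedes the first $m-1$ in the random order, which has probability $1/m$. So the expected number of profiles used is at most $1+\ln|\mathcal F|=O(\log d)$.

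Each profile is used for one interval of steps, in which we repeat the trial of Proposition~\ref{prop:profile}. Conditioned on the order, this has expected cost at most $32\rho'B$. Summing over profiles and epochs gives $\E\|\Lambda\|=O(\rho'\log d)\cdot\OPT$, which proves Theorem~\ref{thm:sym}.

\end{document}
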